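# On the Memory of Convergent Tabu Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Convergent Tabu Search (CTS) algorithm of Glover and Hanafi remembers when each solution was last visited. Hanafi proved that it is finite and left open how efficiently this memory can be handled. We study CTS on $n$ zero-one variables, with single-flip moves and the choice of a best unvisited neighbor. First, we consider zero-one linear programs with a connected feasible set, infeasible solutions being discarded. We prove that deciding which optimal solution CTS returns is EXPSPACE-complete. Unconditionally, no implementation can handle all these programs with $2^{o(n)}$ bits of memory, and CTS may need $2^{2^{\Omega(n)}}$ iterations to reach an optimum. Second, we show that the memory can be decisive. For each fixed $p\ge1$ we construct a random unconstrained nonlinear objective on which CTS reaches an optimum from every start in polynomially many iterations, whereas every black-box method with $n^p$ bits of memory needs $2^n/n^{O(p)}$ evaluations.

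**Key Words:** tabu search, memory, zero-one programming, complexity, graph

## 1. Introduction

This paper is concerned with zero-one problems of the form

$$(P)\qquad \text{Minimize } c(x)\ \text{ subject to } x\in X\subseteq\{0,1\}^n .$$

The neighborhood $N(x)$ consists of the solutions of $X$ that differ from $x$ in exactly one component. We call $(P)$ *connected* if the resulting graph on $X$ is connected.

Tabu Search (TS) uses its own history to guide a walk in this graph. Glover (1990) suggested that, when all neighbors have been visited, the walk should go to the one whose last visit is the earliest. Hanafi (2000) named this method Convergent Tabu Search (CTS) and proved that it explores every finite connected graph. Glover and Hanafi (2002) added explicit bounds and tree search variants.

This guarantee rests on a record of every solution visited. Hanafi closed his paper by proposing to handle that record more efficiently, for instance by reverse elimination. Two questions arise. Can CTS be carried out with a small memory? And does its memory achieve anything that a method with less memory cannot? The second question tests the premise on which TS was founded.

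We answer the first question negatively, even for connected zero-one linear programs. When infeasible solutions are discarded, Glover's rule turns the visit labels into a rewritable tape of exponential length. Deciding which optimum CTS returns is therefore complete for exponential space, and no data structure can make the worst-case memory subexponential (Theorem 1). No complexity assumption is needed.

We answer the second question positively, for specially constructed black-box objectives. Given a memory budget of $\mu$ bits, between $n$ and a small exponential in $n$, there is a random objective on which CTS reaches an optimum in $O(n^8\mu)$ iterations. On the same objective, no method with $\mu$ bits beats blind sampling by more than a factor polynomial in $\mu$ (Theorem 2). This covers simulated annealing with any schedule, genetic algorithms, attribute-based TS, and methods designed for these very instances, as long as they respect the budget.

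Several earlier results are close to ours. Computing the output of a descent method can be PSPACE-complete (Papadimitriou et al., 1990), and the same holds for the simplex method (Fearnley and Savani, 2015). These methods use polynomial memory, so their outputs cannot be harder than that. The rule of CTS is known in graph exploration as *least recently visited*. It can take time exponential in the number of vertices, both in its edge version (Li and Vetta, 2010; Cooper et al., 2011) and in its vertex version (Maftuleac et al., 2015). We borrow from these works the idea of a chain of filters that delays the walk. Exponentially long paths in the solution graphs of short formulas appear in Gopalan et al. (2009). The main new step in Theorem 1 is to make the walk compute on an undirected graph, where the rule itself forces it to try every neighbor.

Black-box optimization with restricted memory was introduced by Droste et al. (2006). Storch (2016) showed that a genetic algorithm keeping two solutions can be exponentially faster than all methods keeping one. Trade-offs between memory and evaluations are also known for continuous problems (Marsden et al., 2022; Yu and Blanchard, 2026). Our lower bound uses stacked expanders and the interval-splitting argument of pebbling (Paul and Tarjan, 1978; Ren and Devadas, 2016), with random functions at the gates as in Dwork et al. (2005). We prove directly a version with one-bit gates, which gives an almost exhaustive bound. The main new step in Theorem 2 is to make unmodified TS evaluate such a circuit, using only its trail as storage.

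Section 2 recalls the algorithm. Section 3 shows how to place a prescribed graph in the hypercube. Sections 4 and 5 prove the two theorems.

## 2. Convergent tabu search algorithm

Hanafi (2000) allows any criterion for choosing among unvisited neighbors. We use the customary one, least cost.

**CTS algorithm**

*Step 0:* Choose $x^1\in X$ and give it the label 1. Set $k=1$ and $x^*=x^1$.

*Step 1:* If all solutions of $X$ are labeled, stop and return $x^*$.

*Step 2:* If $N(x^k)$ contains unlabeled solutions, let $x^{k+1}$ be one of least cost among them.

*Step 3:* Otherwise, let $x^{k+1}$ be the solution of $N(x^k)$ with the smallest label.

*Step 4:* Give $x^{k+1}$ the label $k+1$, replacing any former label. If $c(x^{k+1})<c(x^*)$, set $x^*=x^{k+1}$. Increase $k$ by one and go to *Step 1*.

By Hanafi's theorem, the algorithm stops whenever $(P)$ is connected. It then returns the first optimal solution it visited.

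We call a solution *older* than another if it has a smaller label, unvisited solutions being older than visited ones. Thus CTS always moves to an oldest neighbor, and cost only decides among unvisited ones. Our results hold however ties in cost are broken.

## 3. Construction of neighborhood graphs

A *network* consists of sites and links. A *site* has a name $s\in\{0,1\}^\lambda$ and a set of *tags* $T_s\subseteq\{0,1\}^5$. Its vertices are the pairs $(s,t)$ with $t\in T_s$, and two of them are adjacent when their tags differ in one component. A site with a single vertex has the tag $00000$. A *link* joins a start vertex to an end vertex, possibly in the same site, and carries an integer *weight* at each of its two ends.

Number the link ends within each site. The *type* of a link consists of the tag, the number and the weight at each end. At most one link of a given type starts at a given site, and at most one ends there. In all our networks the number of types is bounded by a constant.

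A set $X\subseteq\{0,1\}^n$ *realizes* the network if its neighborhood graph consists exactly of the sites and, for each link, a path with at least two inner vertices of its own.

A Boolean circuit *describes* the network if it computes the following from a word $s$: the set $T_s$ (empty if $s$ is not a name), and, for each type, whether a link of that type starts or ends at $s$, together with the name of the site at its other end. Gates have at most two inputs.

**Lemma 1.**

i) *Every network has a realization with $n=O(\lambda)$ in which the links have length $O(\lambda)$.*

ii) *A network described by a circuit with $\nu\ge\lambda$ gates has a realization with $n=O(\nu)$ that is the set of zero-one solutions of a system of linear inequalities. The system can be constructed in polynomial time.*

**Proof:** Give each site a code $\langle s\rangle$ of length $r$. For i), it consists of two copies of $s$. For ii), these are followed by the values of all gates on input $s$, in topological order. Distinct codes differ in at least two components.

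A solution consists of a *clock* and a *data vector*. The data vector has two fields of length $r$ and a tag. The clock has $r+3$ components for each type. On these components, the words $1^a0^b$ and $0^a1^b$ form an induced cycle of length $2r+6$. Number its nonzero words $1,\dots,R$, where $R=2r+5$, from $10\cdots0$ around to $0\cdots01$. The allowed clock values are zero and the values $(\tau,h)$, in which the components of type $\tau$ hold word $h$ and all others are zero. They induce a union of cycles that share only the zero clock.

The vertex $(s,t)$ is represented by the zero clock and the data vector $(\langle s\rangle,\langle s\rangle,t)$.

For a link of type $\tau$ from $(s,t)$ to $(s',t')$, define data vectors $z_0,\dots,z_R$ as follows. Begin with $z_0=(\langle s\rangle,\langle s\rangle,t)$. Treating one component per step, overwrite the second field with $\langle s'\rangle$ from left to right, then the tag with $t'$, then the first field with $\langle s'\rangle$ from right to left. For $1\le h\le R$, put in $X$ the solutions with clock $(\tau,h)$ and data $z_{h-1}$ or $z_h$.

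Consecutive steps treat different components, so these solutions form an induced path. If $z_1$ has two equal fields then $z_1=z_0$, and similarly for $z_{R-1}$ and $z_R$. Hence the path is adjacent to site vertices only at its two ends, as intended. In any three consecutive vectors $z_h$, either the first field is always $\langle s\rangle$ or the second is always $\langle s'\rangle$. That field identifies the link among those of type $\tau$, and differs in at least two components for any other such link. Different links are therefore disjoint and nonadjacent. This proves i).

For ii), it suffices to describe $X$ by polynomially many clauses, since a clause is a linear inequality. Let $Z_{\tau,h}$ be the set of the vectors $z_h$ of all links of type $\tau$. For $h\le r+5$ it is described by the following conditions:

- the first field is a code whose outputs declare a starting link of type $\tau$;
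- each overwritten name component of the second field equals the appropriate output in the first field;
- each overwritten gate component of the second field satisfies its gate equation, which involves only earlier components;
- the remaining components of the second field equal those of the first, and the tag has its prescribed value.

All of these reduce to equations in boundedly many variables. For $h>r+5$ the description is symmetric, with the fields exchanged. The data vectors of site vertices are described in the same way.

The union $Z_{\tau,h-1}\cup Z_{\tau,h}$ is described by the pairwise disjunctions of the clauses of the two sets. A clause is made conditional on a clock value by adding the literals that contradict this value. Finally, there are polynomially many allowed clock values, so they are described by forbidding each minimal prefix that extends to none of them. □

On this realization we can use the linear objective

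$$c=t_3-t_4-10t_5+\sum_\tau\left(\omega_\tau\,\xi_\tau+\omega'_\tau\,\xi'_\tau\right).\tag{1}$$

Here $t$ is the tag, $\omega_\tau,\omega'_\tau$ are the start and end weights of type $\tau$, and $\xi_\tau,\xi'_\tau$ are its first and last clock components. Entering a link through either end changes $c$ by the weight of that end.

## 4. Memory requirement of CTS algorithm

In this section $X$ realizes a network, $c$ is given by (1), and the search starts at a site vertex. At an inner vertex of a link, the neighbor just left is the more recent of the two. So a link, once entered, is traversed completely, and we may speak of one link being older than another.

A *gate system* is a list of gates, one of which is the output $o$. Each gate $g$ has two distinct input gates $B(g)$ and $A(g)$, listed in that order. Either both precede $g$, and $g$ is *ordinary*, or both follow $g$, and $g$ is *delayed*. Each gate is an input of boundedly many gates.

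The system runs in rounds. In a round, the gates are updated in list order. Gate $g$ receives the value 0 if both inputs currently have the value 1, and receives 1 otherwise (the NAND function). In the first round, delayed gates receive 0.

We now build a network on which CTS simulates the system. The value of a gate will be the direction in which a certain path was last traversed. Each gate has a site with the nine vertices of Table 1.

*Table 1.* The site of a gate.

| Vertex | Tag | Cost | Neighbors in the site |
|---|---|---|---|
| in | 00100 | 1 | $a_0,a_1$ |
| $a_0$ | 01100 | 1 | in, $b_2$ |
| $a_1$ | 00000 | 0 | in, $b_0,b_1$ |
| $b_0$ | 10000 | 0 | $a_1,d_1$ |
| $b_1$ | 00010 | −1 | $a_1,d_0$ |
| $b_2$ | 11100 | 1 | $a_0,d_1$ |
| $d_0$ | 01010 | −1 | $b_1$, out |
| $d_1$ | 11000 | 0 | $b_0,b_2$, out |
| out | 11010 | −1 | $d_0,d_1$ |

A link joins the vertex *out* of each gate to the vertex *in* of the next gate, cyclically. The *corridor* of $g$ is a succession of links from $d_0(g)$ to $d_1(g)$. It passes through

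- $a_0(g'),a_1(g')$, in this order, for every $g'$ with $A(g')=g$;
- $b_0(g'),b_1(g'),b_2(g')$, in this order, for every $g'$ with $B(g')=g$;
- two single-vertex sites $p_0,p_1$, in this order, if $g=o$.

To each $p_j$ we attach a chain of $\ell$ *filters*. A filter has three single-vertex sites $u,v,w$, a link $\alpha$ between $u$ and $v$, two links $\beta$ between $u$ and $w$, and a link $\gamma$ between $w$ and $v$. It also has a link $L$ at $u$ and a link $R$ at $v$. The first $L$ comes from $p_j$, and each $R$ is the next filter's $L$. The last $R$ leads to the vertex $00000$ of a site with tags $00000$ and $00001$. The vertex $00001$ of this site is denoted $x^{(j)}$.

At the vertices of a filter, the ends of $\beta,\beta,\gamma,R,\alpha,L$ have weights $1,2,3,4,5,6$ respectively. At $p_j$, the link to the chain has weight $-3$. The weight is $+2$ at every vertex *in*, and at the vertices $a_1,b_1$ of delayed gates. All other weights are $-2$.

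The network is connected. By (1), the solutions $x^{(0)}$ and $x^{(1)}$ have cost $-10$ and all others have cost at least $-7$. So these two are the only optimal solutions.

The first lemma shows that they are hard to reach. An entry into a filter through $L$ will be named a *call*.

**Lemma 2.** *Until an optimal solution is reached, every call returns through $L$, and the first $j$ calls of a filter produce $\lfloor 2j/3\rfloor$ exits through $R$. The optimum at the end of a chain is first reached during a call of its first filter whose rank depends only on $\ell$ and is at least $(3/2)^\ell$.*

**Proof:** List the six links from oldest to newest, ordering unvisited ones by weight. At the first call the list is $\beta\beta\gamma R\alpha L$. At each vertex the search takes the first incident link in the list, and this link moves to the end. Table 2 follows. The two links $\beta$ need not be distinguished, and the older one is always taken.

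*Table 2.* Trace of a filter.

| List before | Entry | Links traversed | List after |
|---|---|---|---|
| $\beta\beta\gamma R\alpha L$ | $L$ | $\beta,\beta,\alpha,\gamma,\beta,L$ | $R\beta\alpha\gamma\beta L$ |
| $R\beta\alpha\gamma\beta L$ | $L$ | $\beta,\gamma,R$ | $\alpha\beta L\beta\gamma R$ |
| $\alpha\beta L\beta\gamma R$ | $R$ | $\alpha,\beta,\beta,L$ | $\gamma R\alpha\beta\beta L$ |
| $\gamma R\alpha\beta\beta L$ | $L$ | $\alpha,\gamma,\beta,\beta,\gamma,R$ | $L\alpha\beta\beta\gamma R$ |
| $L\alpha\beta\beta\gamma R$ | $R$ | $\alpha,L$ | $\beta\beta\gamma R\alpha L$ |

The search can only reenter a filter through the link by which it left. The five rows therefore repeat cyclically, and the second and third of every three calls produce one exit through $R$ each. The first exit from the last filter leads directly to the optimum. The claims follow by induction along the chain. □

A *turn of $g$ with value $j$* is the following itinerary. The search goes from $\mathrm{in}(g)$ through one vertex $a$ and one vertex $b$ to $d_j(g)$. It follows the corridor of $g$ to $d_{1-j}(g)$, making at most one call from each of $p_0,p_1$ if $g=o$. It then passes through $\mathrm{out}(g)$ and follows the link to the next gate.

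**Lemma 3.** *Start CTS at the vertex* in *of the first gate. Until it reaches an optimal solution, it performs turns of the gates in cyclic order, and their values are those computed by the gate system.*

**Proof:** We use induction on the turns. Say that a gate *owns* its corridor, its vertices *in* and *out*, and the inner vertices of the link from *out*. A turn of $g$ visits everything owned by $g$. The only vertices of other owners that it visits are one $a$ and one $b$ in the site of $g$.

*Motion along the corridor.* Suppose the search has entered the corridor of $g$ and arrives at a vertex $x$ of the form $a_i(g')$ or $b_i(g')$. The next link of the corridor was last used in the previous turn of $g$, if there was one. By Table 1, the neighbors of $x$ in its site are owned by gates other than $g$. After the first round, each of these gates has had a turn since the previous turn of $g$. So the next link is the oldest choice.

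In the first round, the next link is unvisited. If its weight at $x$ is $-2$, it is chosen, because moves within a gate site change the cost by at least $-1$. Otherwise $g'$ is delayed and $x$ is $a_1(g')$ or $b_1(g')$. Then $g'$ has had its turn, with value 0, through $\mathrm{in},a_1,b_1,d_0$. If $x=a_1(g')$, then $B(g')$ has also had its turn. In both cases the next link is the only unvisited choice.

At $p_j$, the search either continues along the corridor or makes a call. After a call, the next link of the corridor is the oldest of the three. Hence the whole corridor is traversed.

*First turn of a delayed gate.* In the site of $g$, only *in* has been visited. The costs in Table 1 and the weights $+2$ force the path $\mathrm{in},a_1,b_1,d_0$. The weight $-2$ then sends the search into the corridor. At $d_1$, the cheapest unvisited neighbor is *out*, and from there the only unvisited choice is the link to the next gate. The turn has value 0.

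*All other turns.* Since the previous turn of $g$, or since the start if there was none, $B(g)$ and then $A(g)$ have had one turn each. This gives three groups of vertices, from oldest to newest:

1. $d_0,d_1$, *out* and the link vertices adjacent to them;
2. $b_0,b_1,b_2$ and the link vertices adjacent to them;
3. $a_0,a_1$ and the link vertices adjacent to them.

Moreover, $a_i$ is older than $a_{1-i}$ when $A(g)$ has value $i$, and $b_i$ is older than $b_{1-i}$ when $B(g)$ has value $i$. The search therefore follows

$$\begin{array}{ll}
\mathrm{in},a_0,b_2,d_1 & \text{if } A(g) \text{ has value } 0,\\
\mathrm{in},a_1,b_0,d_1 & \text{if } A(g) \text{ has value } 1 \text{ and } B(g) \text{ has value } 0,\\
\mathrm{in},a_1,b_1,d_0 & \text{if both have value } 1.
\end{array}$$

It thus arrives at $d_j$, where $j$ is the new value of $g$. There it enters the corridor. Indeed, the corridor was visited before *out* in the previous turn, and in the first round it is preferred because of its weight $-2$. At $d_{1-j}$ the oldest neighbor is *out*. At *out*, both $d_0$ and $d_1$ have just been visited, so the search leaves for the next gate. □

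It remains to put a long computation into a network with a short description.

**Lemma 4.** *Fix a deterministic one-tape Turing machine that always halts and uses at most $2^k$ cells on inputs of length $k$. From an input of length $k$ one can construct, in polynomial time, a connected zero-one linear program with $O(k)$ variables, an initial solution, and the two optimal solutions $x^{(0)},x^{(1)}$ of the program, such that:*

i) *CTS returns $x^{(1)}$ if the machine accepts, and $x^{(0)}$ otherwise;*

ii) *CTS makes at least $(3/2)^{2^k}$ iterations before it reaches either of them.*

**Proof:** We may assume that the machine halts on the first cell and that its configuration then stays fixed. Encode the content of a cell, including the state if the head is there, by a nonzero word of constant length.

For each cell, take delayed gates to hold this word. Take also a block of boundedly many ordinary gates that computes the next word from the words of the cell and its neighbors. When the word of the cell is zero, the block produces the initial content of the cell instead. The delayed gates read the complemented results of the block, and are listed before all the blocks. To make the two inputs of each gate distinct, duplicate every gate, and take one input from a first copy and the other from a second copy. Let $o$ indicate that the first cell holds the accepting state.

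The machine halts within $2^{O(2^k)}$ steps. Choose $\ell=2^{k+C}$, with a constant $C\ge0$ so large that $o$ has its final value in all rounds from $(3/2)^\ell$ on.

A site is named by a cell or filter index and a bounded suffix. Its tags and links are found by adding small constants to the index, comparing it with constants, and looking up the initial contents of boundedly many cells. Each of these operations needs $O(k)$ gates, including the lookup in the input word. Lemma 1 ii) and (1) now give the linear program.

We claim that calls are made from $p_0$ and $p_1$ in the same rounds. Both make a call in the first round, because of the weight $-3$. After a turn with a call, the links at $p_j$ are ordered, from oldest to newest, as arrival, chain, departure. After a turn without a call, the order is chain, arrival, departure. Hence a call is omitted exactly when the direction of the corridor has changed and a call was made in the previous round. This condition is the same for $p_0$ and $p_1$, which proves the claim. It also shows that a call is made in at least one of any two consecutive rounds.

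By Lemma 2, the calls that would reach the two optima fall in the same round, and its number is at least $(3/2)^\ell$. This gives ii). In that round $o$ has its final value $j$. By Lemma 3, its corridor is entered at $d_j$, so $p_j$ is met first and $x^{(j)}$ is returned. □

Recall that EXPSPACE is the class of problems decidable with memory exponential in a polynomial of the input length. We can now state the first main result.

**Theorem 1.** *Consider CTS on connected zero-one linear programs with $n$ variables, the search being confined to feasible solutions. There is a constant $\varepsilon>0$ such that the following hold.*

i) *Given a program, an initial solution and a solution $x$, it is EXPSPACE-complete to decide whether CTS returns $x$.*

ii) *No deterministic algorithm computes the solution returned by CTS on all these programs with memory bounded by $2^{\varepsilon n}$ times a polynomial in the input length.*

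iii) *For every sufficiently large $n$, there are a program of size polynomial in $n$ and an initial solution from which CTS needs at least $2^{2^{\varepsilon n}}$ iterations to reach an optimum.*

**Proof:** CTS can be run with $O(n2^n)$ bits by keeping the visited solutions in the order of their labels. Every problem in EXPSPACE reduces, by padding, to one decided in $2^k$ cells. So Lemma 4 gives i).

By the space hierarchy theorem (Stearns et al., 1965), some language is decidable in $2^k$ cells but not in space $O(2^{k/2})$. Apply Lemma 4 to a machine for it, obtaining programs with $n\le C'k$. If $\varepsilon<1/(2C')$, an algorithm as in ii) would decide this language in space $O(2^{k/2})$, a contradiction.

Part iii) follows from Lemma 4 ii), after adding variables fixed at zero. □

Hanafi (2000) advises penalizing infeasible solutions instead of discarding them. Part iii) shows that this can save a whole level of exponentiation, as the following standard count confirms. On the full cube, a solution $x$ is visited at most $n$ times in any period during which a given neighbor $y$ is not visited, since each move from $x$ makes one more neighbor newer than $y$. The numbers of visits thus satisfy $V(x)\le n(V(y)+1)$. While some solution is unvisited, it follows that $V(x)\le 2n^n$ for all $x$. With penalties, CTS therefore stops within $2^{O(n\log n)}$ iterations.

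## 5. Comparison with methods of smaller memory

From now on $X=\{0,1\}^n$, and $c$ is accessible only through evaluations. A *method with $\mu$ bits* keeps a word of $\mu$ bits between evaluations. The next solution to evaluate is an arbitrary function of this word, the evaluation counter and a random seed. The next word is an arbitrary function of the same data and the value obtained. The seed may have any length and may be reread. The method need not use a neighborhood, and its computations between evaluations are not limited.

We first show that a suitable objective makes CTS execute a given program. A *program* acts on a register $\rho\in\{0,1\}^{m+1}$ and on slots $M_i$. It is a list of $K\ge2$ instructions of three kinds:

- (A) $\rho_j\leftarrow\varphi(\rho)$, where $\varphi$ is any Boolean function;
- (B) $M_i\leftarrow\rho$;
- (C) if $\rho=M_i$ then $\rho_j\leftarrow1$.

Each slot occurs in one instruction (B) and in one later instruction (C). The program begins by setting $\rho$ to zero. Let $\rho^*$ be the content of the register just before the last instruction.

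Arrange two copies of the program, with separate slots, in a cycle. The second copy will absorb the effect of an arbitrary initial solution. We define a network for this cycle and realize it, by Lemma 1 i), with $O(\log K)$ *control* variables. Link weights play no role here.

A solution is a pair $(y,\rho)$, where $y$ is a control vector. Certain pairs, all with $y$ in the realization, are called *active*. The sites and their costs are as follows.

- Instruction $t$ has a single-vertex *junction* $J_t$. It is active for all $\rho$, with cost 3.
- An instruction (A) has two single-vertex *setters* $V_{t,0},V_{t,1}$, and an instruction (C) has one, $V_{t,1}$. The setter $V_{t,b}$ is active for all $\rho$. Its cost is 3 if $\rho_j=b$ and 4 otherwise, where $j$ is the component assigned by the instruction.
- A slot has two *cells*, one for each parity of the number of ones in $\rho$. A cell is a path $z,v,u$. It is active when $\rho$ has its parity, with costs $3,1,1$.

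Each link has a *guard*, which is a set of register contents of equal parity. Its inner vertices are active when $\rho$ lies in the guard. The first inner vertex has cost 2 and the others have cost 5. An *arc* subject to a condition means four parallel links: two twins guarded by the even contents satisfying the condition, and two twins guarded by the odd ones. The arcs are given in Table 3.

*Table 3.* Arcs of instruction $t$.

| Kind | Arcs | Condition |
|---|---|---|
| (A) | $J_t\to V_{t,b}$, for $b=0,1$ | $\varphi(\rho)=b$ |
| (B) | $J_t\to u$ and $v\to J_{t+1}$, for each cell of the slot | parity of the cell |
| (C) | $J_t\to z$, $z\to V_{t,1}$ and $u\to J_{t+1}$, for each cell of the slot | parity of the cell |
| (A), (C) | $V_{t,b}\to J_{t+1}$, for each setter | $\rho_j=b$ |

An inactive solution has cost 6 plus its Hamming distance to the active solution $(J_1,0)$. This defines an objective $c_0$ with values in $\{1,\dots,n+6\}$.

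**Lemma 5.** *From any initial solution, CTS applied to $c_0$ visits a solution $(J,\rho^*)$ within $n+O(K\log K)$ iterations, where $J$ is the last junction of one of the two copies.*

**Proof:** Inactive solutions are chosen only when no active neighbor is unvisited. Inside a link, changing a component of $\rho$ violates the guard. So the search follows each link it enters to the other end, without changing $\rho$.

Suppose that the search arrives at $(J_t,\rho)$ for the first time. Exactly one arc starting there has its condition satisfied. Its first vertices have cost 2, while all other neighbors have cost at least 3, so the search takes this arc.

On arriving at a setter $V_{t,b}$ with $\rho_j\ne b$, the cheapest move is to change $\rho_j$. Once $\rho_j=b$, the cheapest move enters the arc to $J_{t+1}$. Thus (A) is executed correctly.

For (B), the search arrives at $(u,\rho)$, moves to $(v,\rho)$ at cost 1, and leaves for $J_{t+1}$ at cost 2. These two solutions are now tabu, and they record the content of the slot.

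For (C), the search arrives at $(z,\rho)$. If $\rho$ is the recorded content, then $(v,\rho)$ is tabu and the search takes the arc to $V_{t,1}$. Otherwise it passes through $(v,\rho)$ and $(u,\rho)$, both of cost 1, and takes the arc to $J_{t+1}$. Thus (C) is executed correctly, a slot that was never written being unequal to every content. Each instruction takes $O(\log K)$ iterations.

Now consider an arbitrary start. The cost decreases strictly until the first active solution is reached, which takes at most $n$ iterations. Assign this solution to a copy, a link belonging to the copy in which it starts.

If the solution lies in a link, the search follows the link to one of its ends. If it goes forward, it continues as in the normal execution of the instruction containing that link. If it goes backward, the first vertex of the link becomes tabu, but the twin link remains available.

So we may suppose that the search is at a site vertex and has visited no other. From a setter it proceeds to the next junction. From $u$ it passes through $v$ and completes the instruction (B) of the slot. From $z$ or $v$ it passes through $u$ and completes the instruction (C). In every case it reaches a junction and executes the remaining instructions of its copy. It then enters the other copy, which is untouched, and executes it from the beginning. □

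Next we choose a computation that needs a large memory. Let $m\ge2$, let $k$ be a power of two, and put

$$W=16m^4k,\qquad D=m+1+\log_2k .$$

**Lemma 6.** *There are lists $I_1,\dots,I_W$, each with $m$ entries in $\{1,\dots,W\}$, such that any $j\le k$ of them together contain at least $(m-2)j$ distinct entries.*

**Proof:** Choose all entries independently and uniformly. If $j$ lists violate the condition, at least $2j$ of their $jm$ entries repeat an earlier one. The probability that this happens for some $j$ lists is at most

$$\binom Wj\binom{jm}{2j}\left(\frac{jm}{W}\right)^{2j}\le\left(\frac{e^3m^4j}{4W}\right)^j\le 3^{-j}.$$

The sum over $j\ge1$ is less than 1. □

Consider a circuit with layers $1,\dots,D$. The last layer has one gate and each other layer has $W$ gates. Gate $g$ of layer $i$ has a table $H_{i,g}:\{0,1\}^m\to\{0,1\}$, and all table entries are independent uniform bits. The input $w_{i,g}$ and the output $\eta_{i,g}$ of the gate are given by

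$$w_{1,g}=0,\qquad \eta_{i,g}=H_{i,g}(w_{i,g}),\qquad w_{i+1,g}=\left(\eta_{i,I_g(1)},\dots,\eta_{i,I_g(m)}\right).$$

**Lemma 7.** *There is a program with $O(m^2WD)$ instructions for which $\rho^*=(w_{D,1},0)$. It depends on the tables only through one instruction (A) for each gate of the layers $i<D$, which applies $H_{i,g}$ to the first $m$ components of the register.*

**Proof:** Write $\rho=(r_1,\dots,r_m,f)$. A slot can only be compared with the whole register, so we need a way to set $r$ aside while another bit is fetched. We use four routines, with fresh slots for each use.

*Save.* For $j=m,\dots,1$: complement $r_j$; for $b=0,1$, set $f\leftarrow b$ and $M_{j,b}\leftarrow\rho$; then set $r_j\leftarrow0$. Finally set $f\leftarrow0$. The register is now zero and, in terms of the original $r$,

$$M_{j,b}=(r_1,\dots,r_{j-1},\,1-r_j,\,0,\dots,0,\,b).$$

*Restore,* starting from $r=0$ and any $f$. For $j=1,\dots,m$ and $b=0,1$: if $\rho=M_{j,b}$ then $r_j\leftarrow1$. A comparison at position $j$ succeeds exactly when $b=f$ and the saved $r_j$ was 1. So $r$ is recovered and $f$ is unchanged.

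*Send,* starting from $r=0$. Complement $f$, store $\rho$ in one slot for each wire leaving the current gate, and set $f\leftarrow0$.

*Receive,* starting from $\rho=0$. If $\rho$ equals the slot of the wire, set $f\leftarrow1$. Then $f$ is the bit that was sent.

Treat the gates layer by layer. For a gate outside the first layer, assemble its input by performing, for $j=1,\dots,m$: Save, Receive on the $j$th wire, Restore, $r_j\leftarrow f$. For each gate other than the last, then set $f\leftarrow H_{i,g}(r)$, clear $r$, and Send. For the last gate, finish instead with two instructions $f\leftarrow0$. □

Let $c_0$ be the objective associated with this program. A solution with register $(r,f)$ *probes* a gate of a layer $i<D$ if its control vector is an inner vertex of a link starting at the junction of that gate's table instruction, in either copy. It probes the last gate if its control vector is the last junction of either copy. A probe is a *hit* if $r$ is the true input of the gate.

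A solution probes at most one gate. Its cost depends on no table entry other than the entry at $r$ of the gate probed.

Fix a method with $\mu$ bits, fix its seed, and let it make $q$ evaluations of $c_0$. Put $\delta=16q/2^m$.

**Lemma 8.** *Fix an interval of values of the evaluation counter, a memory word $\sigma$, a layer $i\ge2$ and an integer $1\le j\le k$. Run the method over this interval, starting with the word $\sigma$. The probability that it hits at least $j$ distinct gates of layer $i$, but fewer than $2j$ distinct gates of layer $i-1$, is at most $\delta^j$.*

**Proof:** Condition on the tables of all layers other than $i-1$. This fixes the inputs of layer $i-1$. Condition also on all entries of that layer other than those at the true inputs. The outputs $\eta_{i-1,1},\dots,\eta_{i-1,W}$ remain independent uniform bits.

An answer can depend on one of these bits only when the corresponding gate is hit. The run is therefore a binary decision tree that reads a bit at the first hit of its gate. At most $4^j$ leaves have depth less than $2j$, and each of them determines a list of at most $q$ evaluated solutions.

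In each list there are at most $q^j$ ways to select $j$ probes of distinct gates of layer $i$. By Lemma 6, the selected probes are all hits only if at least $(m-2)j$ distinct bits take prescribed values. The required probability is thus at most $4^jq^j2^{-(m-2)j}=\delta^j$. □

**Lemma 9.** *If $k\ge\mu+2m+\log_2D+1$, the method hits the last gate with probability at most $3\delta$.*

**Proof:** We may assume $\delta\le1/2$, so that $q<2^m$.

First apply Lemma 8 to the whole run, with $i=D-h$ and $j=2^h$ for $0\le h<\log_2k$. The exceptional events have total probability at most $\delta+\delta^2+\delta^4+\cdots\le2\delta$. Outside them, a run that hits the last gate hits at least $k$ gates of layer $m+1$.

Next apply Lemma 8 with $j=k$ to all intervals, all memory words and all layers $i\ge2$. These exceptional events have total probability at most $q^22^\mu D\,\delta^k\le\delta$. Outside them, every interval of the actual run that hits $k$ gates of a layer $i\ge2$ hits $2k$ gates of layer $i-1$. Cut such an interval just after it has hit $k$ distinct gates of layer $i-1$. Both parts then hit at least $k$ gates of that layer.

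Repeating this from layer $m+1$ down to layer 1 gives $2^m$ disjoint nonempty intervals. This is impossible since $q<2^m$. □

The second main result follows.

**Theorem 2.** *There is an absolute constant $\kappa$ with the following property. For all integers $n,\mu$ with $2\le n\le\mu\le2^{n/\kappa}$, there is a probability distribution on objectives $c:\{0,1\}^n\to\{0,\dots,n+6\}$ such that:*

i) *for every objective in its support and every initial solution, CTS reaches an optimal solution within $O(n^8\mu)$ iterations;*

ii) *every method with $\mu$ bits that makes $q$ evaluations evaluates an optimal solution with probability at most $\mu^\kappa q/2^n$.*

**Proof:** Let $k$ be the least power of two that is at least $\mu+4n$. For every $m\le n$, the program of Lemma 7 has $K=O(n^7\mu)$ instructions. Since $n\le\mu$, it needs at most $\kappa_0\log_2\mu$ control variables, for an absolute constant $\kappa_0$. Put

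$$m=n-1-\lceil\kappa_0\log_2\mu\rceil,$$

and pad the realization with zero components so that there are $n$ variables in all. If $\kappa$ is large enough, then $m\ge2$ and the hypothesis of Lemma 9 holds.

Obtain $c$ from $c_0$ by giving cost 0 to the two solutions $(J,\rho^*)$, where $J$ is the last junction of a copy. They are the only optimal solutions.

Until CTS moves to one of them, its run on $c$ is also a run on $c_0$. Lemma 5 and $\log K=O(n)$ therefore give i).

Likewise, a method behaves identically on $c$ and $c_0$ up to its first evaluation of an optimal solution, and this evaluation hits the last gate. By Lemma 9, for every seed this has probability at most

$$48q/2^m\le192\,\mu^{\kappa_0}q/2^n .$$

Averaging over the seed and taking $\kappa\ge\kappa_0+8$ gives ii). □

In particular, take $\mu=n^p$ with $p\ge1$ fixed and $n$ large. Then CTS reaches an optimum in $O(n^{p+8})$ iterations. A method with $n^p$ bits needs at least $2^{n-1}/n^{\kappa p}$ evaluations to succeed with probability one half.

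## 6. Conclusion

The memory on which the convergence of CTS rests cannot be compressed in general. On connected zero-one linear programs, every implementation that returns the same solution needs exponential memory in the worst case, whether it uses labels, reverse elimination or any other device. This is a statement about reproducing CTS. The programs themselves can be solved by enumeration in polynomial memory, and other convergent forms of TS are not ruled out.

Recording solutions can also be worth its price. On the objectives of Theorem 2, CTS succeeds in polynomial time, while methods whose memory is smaller by a polynomial factor do little better than enumeration. *Step 3* is never used there before the optimum is reached, so the result also holds for the simple TS algorithm that only forbids repetitions.

Both theorems concern constructed instances, and the objectives of Theorem 2 are defined by tables of exponential size. It remains open whether a comparable advantage of memory can be proved for a natural class of objectives.
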